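# Almost Linear Memory Suffices for Reinforcement Learning with Delayed Feedback and Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Kuang, Yin, Wang, Wang and Ma (2023) explore linear MDPs under delayed feedback with the maximum of a few posterior samples, and aim at a cost linear in the feature dimension $d$. Their policies take $\widetilde O(dH)$ bits to describe. Their learners, like all provably efficient learners for this model known to us, store at least $d^2$ numbers. We determine how far the memory can be reduced when initial states are i.i.d. and actions are finite. For every integer $\ell\ge1$ we construct a learner with $\widetilde O(H^2d^{1+1/\ell})$ bits of memory and regret $\mathrm{poly}(d,H,\log K)^{\ell^2}(K^{1/2+1/\ell}+\mathbb E[\tau])$ over $K$ episodes of length $H$, where $\tau$ is the delay. An elementary lower bound shows that $dH/12$ bits force linear regret. Thus the optimal exponents, $1$ for memory and $1/2$ for regret, can be approached simultaneously, with an additive delay penalty. The construction stores most exploratory policies as short corrections to what other policies can relearn from the environment.

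## 1 Introduction

Function approximation lets reinforcement learning (RL) scale with a feature dimension $d$ instead of the number of states. When $d$ is large, a $d\times d$ matrix is itself expensive. Kuang et al. [1] address this for linear Markov decision processes (MDPs) with delayed feedback. Their algorithm Delayed-PSVI replaces the elliptical exploration bonus by the maximum of polylogarithmically many posterior samples. Its Langevin variant avoids matrix inversion, with the aim of $\widetilde O(dHK)$ total computation.

As a by-product, their policies are small: each consists of a few vectors per step. The learner that produces them is large, since it computes its gradients and regression targets from all past trajectories. We ask whether the learner can be nearly as small as its policy.

There are three obstacles. (a) The covariance matrix that records what has been explored has $d^2$ entries. (b) A learner that discards its data must regenerate them, and a list of $d$ exploratory policies again takes $d^2$ numbers. Recomputing these policies by recursion on the horizon takes time exponential in $H$. (c) Gradient methods need more sequential steps as the condition number grows, and under delay each step can cost a wait.

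We overcome all three. Our contributions are as follows.

- We construct *Compressed Posterior Sampling Value Iteration* (Compressed-PSVI). For any fixed $\alpha>0$, it uses $\widetilde O(H^2d^{1+\alpha})$ bits and has regret $\mathrm{poly}(d,H,\log K)(K^{1/2+\alpha}+\mathbb E[\tau])$ (Theorem 1). To our knowledge, polynomial sample complexity with $o(d^2)$ memory was not known for linear MDPs, even without delay.
- The main tool is a compression principle. If a policy adds only $j$ bits to the log-determinant of a design, then an almost equally good policy can be stored with about $j$ numbers per step.
- We show that the exponent of $d$ cannot be below one (Theorem 2).

The polynomial factor in our regret is much larger than that of [1], and the construction needs i.i.d. initial states. It settles exponents and is not meant as a practical method.

| Algorithm | Regret | Memory |
|---|---|---|
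| Delayed-PSVI, Delayed-LPSVI [1] | $\widetilde O(d^{3/2}H^2\sqrt K+d^2H^2\mathbb E[\tau])$ | all trajectories |
| Multi-batch reduction [2] | $\widetilde O(d^{3/2}H^2\sqrt K+dH^2\mathbb E[\tau])$ | trajectories and $d\times d$ matrices |
| Policy replay [3], no delay | $\mathrm{poly}\cdot\sqrt K$ | $d\times d$ matrices |
| **Compressed-PSVI (Theorem 1)** | $\mathrm{poly}^{\ell^2}(K^{1/2+1/\ell}+\mathbb E[\tau])$ | $\widetilde O(H^2d^{1+1/\ell})$ bits |
| **Lower bound (Theorem 2)** | at least $HK/4$ | at most $dH/12$ bits |

*Table 1: Regret and memory in linear MDPs.*

### 1.1 Related Work

**Delayed feedback.** Additive delay penalties are known for linear MDPs [1, 2] and linear bandits [2, 5]. We handle delay by the batching reduction of Yang et al. [2], so we must also keep the number of batches small.

**Memory in RL.** Q-learning has memory linear in the size of a tabular MDP [6]. For linear bandits, sketching saves memory at a cost depending on the spectrum [7], and reductions to regression permit gradient methods [8]. The closest work is that of Zanette and Wainwright [3]. They store policies and replay them instead of storing data, an idea related to policy covers [9]. We adopt policy replay and remove its quadratic cost.

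**Memory lower bounds.** Subquadratic memory is known to hurt in streaming regression [10, 11], feasibility problems [12] and convex optimization [13]. Our result limits what such bounds can say about linear MDPs with i.i.d. initial states.

**Tools.** Multi-round sampling comes from [1, 14], and pessimistic value iteration from [15]. Shifted rounding makes randomized computations repeatable, as in [16, 17]. We also use four-wise independent signs [18], barycentric spanners [19] and modular linear algebra in linear space (see [20] for faster methods). The policy compression and the hierarchy built on it are, to our knowledge, new.

## 2 Preliminaries

We consider an episodic MDP with horizon $H$, arbitrary state space, $A$ actions and rewards $r_h\in[0,1]$. Initial states $s_1^k$ are drawn independently from an unknown distribution $\rho$.

**Definition 1 (Linear MDP [4]).** There are a known map $\phi$ into the unit ball of $\mathbb R^d$, unknown vectors $\theta_h$ and unknown vector measures $\mu_h$ such that
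$$\mathbb P_h(\cdot\mid s,a)=\phi(s,a)^\top\mu_h(\cdot),\qquad r_h(s,a)=\phi(s,a)^\top\theta_h .$$
Moreover, $\|\theta_h\|\le\sqrt d$ and $\|\int f\,d\mu_h\|\le\sqrt d\,\|f\|_\infty$ for all bounded $f$.

Write $\phi_h=\phi(s_h,a_h)$. The gap of a policy and the regret are
$$\Delta(\pi)=\mathbb E_{s\sim\rho}[V_1^*(s)-V_1^\pi(s)],\qquad R(K)=\sum_{k=1}^K\big(V_1^*(s_1^k)-V_1^{\pi_k}(s_1^k)\big).$$

### 2.1 Delayed Feedback and Memory Model

A policy sees the current state while acting. The trajectory of episode $k$, with its rewards and its index, is shown to the learner once, after episode $k+\tau_k$.

**Assumption 1.** The delays $\tau_k\ge0$ are i.i.d. integers, independent of all other randomness.

Let $\bar\tau$ be the smallest integer with $\mathbb P(\tau\le\bar\tau)\ge1/2$. Then $\bar\tau\le2\mathbb E[\tau]$. Zero delay and infinite mean are both allowed.

**Definition 2 (Memory).** Feature coordinates and rewards are $p$-bit fixed-point numbers. The current state and an arriving trajectory are read-only inputs, and the learner can read the features of any action at these states. A learner uses $S$ bits if everything else, including its work space and current policy, fits in $S$ bits.

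Fix $\delta\in(0,1)$ and an integer $\ell\ge1$, and let $\iota=p+\ell+\log_2(2dHAK/\delta)$. The notation $\widetilde O$ hides a factor $\iota^{O(1)}$, and $\mathrm{poly}$ means $(dH\iota)^{O(1)}$. All hidden exponents are absolute.

## 3 Compressed Posterior Sampling Value Iteration

The algorithm combines policy replay, multi-round sampling and policy compression. Its parameters are
$$q=\lceil K^{1/\ell}\rceil,\quad \delta_0=\frac{\delta}{8K},\quad M=\Big\lceil12\ln\frac{2dHAK}{\delta_0}\Big\rceil,$$
$$\beta=2Hd,\quad Y=(\ell+2)H^2,\quad\gamma=180Yd^2,\quad\kappa=300\gamma Hd^2 .$$
A *sign vector* has four-wise independent uniform $\pm1$ coordinates and is generated from a fresh seed of $O(\log 2d)$ bits. Ties between actions are broken by a fixed rule.

**Designs instead of data.** A *design* $\mathcal D$ is a list of pairs $(\pi,n)$, whose positive integer weights $n$ sum to at most $K$. For a function $f$ of a trajectory, define
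$$\mathcal D[f]=\sum_{(\pi,n)\in\mathcal D}n\,\mathbb E^\pi[f],\qquad \Lambda_h(\mathcal D)=I+\mathcal D[\phi_h\phi_h^\top].$$
These matrices are never stored. A *batch of size $N$* plays one policy until $N$ of its trajectories have arrived, ignoring those of earlier batches. A *pass* over $\mathcal D$ runs a batch of size $qn$ for each pair. Summing $f/q$ over a pass estimates $\mathcal D[f]$ without bias and with variance at most $\mathcal D[f^2]/q$.

A *whitener* of $\Lambda$ is a matrix $F$ with $\frac14I\preceq F^\top\Lambda F\preceq I$. It satisfies
$$\tfrac12\|z\|\le\|Fz\|_\Lambda\le\|z\|,\qquad\tfrac14\Lambda^{-1}\preceq FF^\top\preceq\Lambda^{-1}.\tag{1}$$
Lemmas B.1 and B.2 construct a whitener of $\Lambda_h(\mathcal D)$ and a ridge regression vector $\mathrm{Reg}_h(\mathcal D,y)$ for labels $y$. Each is specified by a *hint* of $\widetilde O(1)$ bits, from which fresh passes recompute it bit for bit.

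**Optimism from a few samples.** Given a design $\mathcal L$, the procedure $\mathrm{Plan}(\mathcal L)$ creates whiteners $F_h$ and draws sign vectors $g_1,\dots,g_M$. It sets
$$v_{h,m}=F_hg_m,\qquad W_h=8\max_m|\phi^\top v_{h,m}|,\qquad b_h=\min\{H,\beta W_h\}.$$
With $V_{H+1}=0$ and $V_h=\max_aQ_h$, it returns the greedy policy of
$$Q_h=\mathrm{clip}_{[0,H-h+1]}\big(\phi^\top\mathrm{Reg}_h(\mathcal L,\,r_h+V_{h+1}(s_{h+1}))+\beta W_h\big).$$
This is a clipped maximum of $2M$ linear functions. Until the next call of Plan, we keep the $v_{h,m}$ and write
$$B(\pi)=\frac HK+\mathbb E^\pi\sum_hb_h(s_h,a_h).$$

The procedure $\mathrm{Weight}(\pi)$ tries $n=1,4,16,\dots$. For each $n$, it estimates $B(\pi)$ from a batch of size $\lceil H^4n\ln(2/\delta_0)\rceil$. It returns the first $n$ whose estimate is at least $(\kappa+1)/\sqrt n$.

**Patching a vector.** Let $\mathcal D'$ be $\mathcal D$ with one more pair $(\pi,n)$. At a given step, let $\Lambda\preceq\Lambda'$ be their matrices and $F,F'$ their whiteners. Lemma B.3 finds a *pivot set* $J\subseteq[d]$. For any $x,x'$, it also gives a vector $\mathrm{patch}(x,x')=x+Fz$ with $z$ supported on $J$. These satisfy
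$$|J|\le\log_2\frac{\det\Lambda'}{\det\Lambda},\qquad\|\mathrm{patch}(x,x')-x'\|_{\Lambda'}\le8\sqrt d\,\|x-x'\|_\Lambda+1.\tag{2}$$
So $|J|$ numbers turn a vector that is accurate on $\mathcal D$ into one that is accurate on $\mathcal D'$.

**Compressing a policy.** The procedure $\mathrm{Compress}(\mathcal D,\mathcal D',c)$ draws sign vectors $(g_m,g'_m)\in\{\pm1\}^{2d}$ for $m\le M$. Starting from $V_{H+1}=0$, it computes for $h=H,\dots,1$, with $y=r_h+V_{h+1}(s_{h+1})$,
$$\tilde w_h=\mathrm{patch}\big(\mathrm{Reg}_h(\mathcal D,y),\mathrm{Reg}_h(\mathcal D',y)\big),$$
$$\tilde v_{h,m}=\mathrm{patch}(0,v_{h,m}),\qquad u_{h,m}=\mathrm{patch}(F_hg_m,F'_hg'_m).$$
Here $F_h,F_h'$ are the whiteners of $\mathcal D,\mathcal D'$. Let $\tilde b_h$ be $b_h$ with $\tilde v$ in place of $v$, and let $U_h=8\max_m|\phi^\top u_{h,m}|$. Set
$$Q_h=\mathrm{clip}_{[0,(H-h+1)Y/H]}\big(\phi^\top\tilde w_h+c\,\tilde b_h-\gamma U_h\big),\qquad V_h=\max_aQ_h .$$
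The output is the greedy policy $\tilde\pi$.

The *code* of $\tilde\pi$ consists of $c$, the seeds, the hints for $F_h$ and $\mathrm{Reg}_h(\mathcal D,y)$, the sets $J_h$ and the patch coefficients. It has $\widetilde O(H(1+\max_h|J_h|))$ bits. The first argument of every patch can be recomputed from $\mathcal D$ and the steps already decoded. Hence $\tilde\pi$ can be decoded backward in $h$ using passes over $\mathcal D$ alone. The code of a policy returned by Plan is simply its list of vectors.

> **Algorithm 1: Compressed-PSVI**
>
> Start with an empty library $\mathcal L$. Repeat until $K$ episodes have been played:
>
> 1. Set $\pi\leftarrow\mathrm{Plan}(\mathcal L)$.
> 2. For $i=1,\dots,\ell$:
>    - Set $n\leftarrow\mathrm{Weight}(\pi)$.
>    - Let $\mathcal D$ be the entries of $\mathcal L$ of level at most $i$, and let $\mathcal D'=\mathcal D+(\pi,n)$.
>    - For every $h$, create the whiteners $F_h,F_h'$ and the pivot set $J_h$.
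>    - If $\max_h|J_h|\ge d^{1-i/\ell}$, append the code of $\pi$ to $\mathcal L$ with weight $n$ and level $i$, and go to step 1.
>    - Otherwise set $\pi\leftarrow\mathrm{Compress}(\mathcal D,\mathcal D',i+2)$.

Entries are never removed. An entry is decoded whenever a pass needs it, using the earlier entries of lower level.

**Theorem 1.** *Under Assumption 1, in every linear MDP with i.i.d. initial states, the following hold with probability at least $1-\delta$. Compressed-PSVI uses $\widetilde O(H^2d^{1+1/\ell})$ bits, runs in total time $\widetilde O(dHAK)+(dH\iota)^{C\ell^2}$, and satisfies*
$$R(K)\le(dH\iota)^{C\ell^2}\big(K^{1/2+1/\ell}+\bar\tau\big),$$
*where $C$ is an absolute constant.*

**On the complexity bound.** The algorithm does not know the delay distribution. Memory and regret depend on $A$ only through logarithms. For bounded $A$, the leading term of the running time is the $\widetilde O(dHK)$ sought in [1]. The memory bound can be made to hold surely by playing a fixed policy if it would be exceeded. Taking $\ell=\lceil\log_2d\rceil+3$ gives the other end of the trade-off.

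**Corollary 1.** *With $\widetilde O(dH^2)$ bits, the regret is at most $(dH\iota)^{O(\log^2 2d)}(K^{5/6}+\bar\tau)$ with probability at least $1-\delta$.*

### 3.1 Sketch of the analysis

A new policy either adds much to the log-determinant of the low levels or adds little. The first case is rare, so we can afford a long code. In the second case, (2) gives a short code. Level $i$ therefore holds $\widetilde O(Hd^{i/\ell})$ codes of $\widetilde O(Hd^{1-(i-1)/\ell})$ bits each. Decoding has recursion depth $\ell$, regardless of $H$.

Compression changes the policy, and the patched vectors may be wrong outside the region covered by $\mathcal D'$. The penalty $U_h$ guards against this, so the new policy collects almost as much reward plus bonus as the old one. This preserves the invariant that a policy's gap is at most a multiple of its bonus. A policy of weight $n$ then has gap $\mathrm{poly}/\sqrt n$, which makes replaying it cheap. Appendix B gives the proof.

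## 4 A Lower Bound on Memory

**Theorem 2.** *Let $d$ be even. For every delay distribution and every learner with at most $dH/12$ bits, there is a two-action linear MDP with i.i.d. initial states on which $\mathbb E[R(K)]\ge HK/4$.*

The proof is a standard information argument, given in Appendix C. The exponent $1/2$ of $K$ is also necessary for $H\ge2$, since a two-armed bandit can be embedded in the transitions. Hence the memory exponent $1$ and the regret exponent $1/2$ are both optimal, and Theorem 1 approaches them together.

## 5 Conclusion

With i.i.d. initial states and finite actions, linear MDPs can be learned with memory almost linear in $d$, regret almost $\sqrt K$, and an additive delay penalty. We do not know whether $d\cdot\mathrm{poly}(H,\iota)$ bits are compatible with a polynomial regret coefficient, or whether the loss $K^{1/\ell}$ can be removed.

# Appendices

## A Some Properties

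**Lemma A.1 (Value difference).** *Let $f_h,Q_h$ be bounded, $V_h=\max_aQ_h$, $V_{H+1}=0$ and $e_h=Q_h-f_h-\mathbb P_hV_{h+1}$. If $\pi$ is greedy for $Q$, then for every $\pi'$,*
$$\mathbb E^{\pi'}\sum_hf_h-\mathbb E^\pi\sum_hf_h\le\mathbb E^\pi\sum_he_h-\mathbb E^{\pi'}\sum_he_h .$$

*Proof.* Telescoping gives $\mathbb E_\rho V_1\ge\mathbb E^{\pi'}\sum_h(f_h+e_h)$, with equality for $\pi'=\pi$. ∎

**Lemma A.2 (Domination).** *For each $h$ there is a measure $\nu_h$ of mass at most $2d$ such that $\mathbb P^\pi(s_h\in E)\le\nu_h(E)$ for all $\pi$ and $E$.*

*Proof.* Take $\nu_1=\rho$. Choose a basis $\phi(s^j,a^j)$ of the span of the features whose volume is at least half the supremum. By Cramer's rule, every feature has coefficients of absolute value at most $2$ in this basis. So $\nu_h=2\sum_j\mathbb P_{h-1}(\cdot\mid s^j,a^j)$ dominates every transition. ∎

**Lemma A.3 (Batches).** *Given the past, the trajectories collected in a batch of size $N$ are i.i.d. under its policy. With probability at least $1-\delta_0$, the batch lasts at most $4N+\lceil16\ln(1/\delta_0)\rceil+\bar\tau$ episodes.*

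*Proof.* Which episodes are collected depends only on the delays, and these are independent of the trajectories. Each of the first $4N+\lceil16\ln(1/\delta_0)\rceil$ episodes has delay at most $\bar\tau$ with probability at least $1/2$. By Chernoff's bound, at least $N$ of them do, except with probability $\delta_0$. ∎

## B Analysis of Compressed-PSVI

By Hoeffding's inequality, an estimate in Weight has error at most $1/\sqrt n$, except with probability $\delta_0$. All other estimates are medians of means. With $O(\alpha^{-2}\ln(1/\delta_0))$ passes, such an estimate has error at most $\alpha$ times the standard deviation of one pass, except with probability $\delta_0$.

Let $\mathcal E$ be the event that all estimates are this accurate, all batches obey Lemma A.3, and all calls of Plan and Compress obey Lemma B.4. Estimates over an empty design are exact. Every other estimate, and every batch, uses an episode. Each call of Plan or Compress is followed by a batch. A union bound over the first failure gives $\mathbb P(\mathcal E)\ge1-(3K+1)\delta_0$. We work on $\mathcal E$ throughout.

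A computation is *cheap* if it takes $\mathrm{poly}^\ell$ passes, $\mathrm{poly}^\ell$ further time and $\widetilde O(dH)$ bits. This excludes the cost of decoding the policies used in its passes. By Lemmas B.1–B.3, Plan, Compress, the construction of pivot sets and the decoding of one entry are all cheap.

*Proof of Theorem 1.*

**Step 1: weights.** Weight returns $n$ only after playing at least $n$ episodes. So every design that occurs has total weight at most $K$, and $I\preceq\Lambda_h\preceq(K+1)I$.

If Weight tries $n>1$, then it has rejected $n/4$. Hence $n\le4K$ and $B(\pi)\le2(\kappa+2)/\sqrt n$. For $n=1$ we have $B(\pi)\le2H^2\le\kappa$. Therefore
$$B(\pi)\le3\kappa/\sqrt n\ \text{ for every }n\text{ tried},\qquad B(\pi)\ge\kappa/\sqrt n\ \text{ for the }n\text{ returned}.\tag{3}$$

**Step 2: gaps.** We claim that the policy at stage $i$ of the inner loop satisfies $\Delta(\pi)\le(i+1)B(\pi)$. For $i=1$ this is Lemma B.5. If it holds at stage $i<\ell$ and $\pi$ is compressed to $\tilde\pi$, then Lemma B.6 and (3) give
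$$(i+2)B(\tilde\pi)-\Delta(\tilde\pi)\ge(i+2)B(\pi)-\Delta(\pi)-\kappa/\sqrt n\ge0 .$$
This proves the claim. Decoding is exact, so every batch has the following property. For some $n\le4K$, its size is at most $\mathrm{poly}\cdot qn$ and its policy has gap at most $3(\ell+1)\kappa/\sqrt n$. By Lemma A.3, the gaps in one batch sum to at most
$$\mathrm{poly}\cdot(q\sqrt K+\bar\tau).\tag{4}$$

**Step 3: the inner loop always stores a policy.** At stage $\ell$ we have $\mathcal D=\mathcal L$, and the test fails only if every $J_h$ is empty. In that case Lemma B.3 gives $\Lambda_h'\preceq64d\,\Lambda_h$. Since $\Lambda_h'\succeq n\,\mathbb E^\pi[\phi_h\phi_h^\top]$, we always have
$$\mathbb E^\pi\|\phi_h\|_{(\Lambda_h')^{-1}}\le\sqrt{d/n}.\tag{5}$$
So $\mathbb E^\pi\|\phi_h\|_{\Lambda_h^{-1}}\le8d/\sqrt n$. By (1), $\|v_{h,m}\|_{\Lambda_h}\le\sqrt d$. It follows that
$$B(\pi)\le H/K+64H\beta d^{3/2}/\sqrt n<\kappa/\sqrt n,$$
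which contradicts (3).

**Step 4: memory.** Let $\mathcal L_{\le i}$ be the entries of level at most $i$. The quantity $\sum_h\log_2\det\Lambda_h(\mathcal L_{\le i})$ never decreases and lies in $[0,dH\log_2(K+1)]$. By (2), each insertion at level $i$ raises it by at least $d^{1-i/\ell}$. So level $i$ has at most $Hd^{i/\ell}\log_2(K+1)$ entries.

A code at level $1$ has $\widetilde O(dH)$ bits. A code at level $i>1$ was made after the test at stage $i-1$ failed, so it has $\widetilde O(Hd^{1-(i-1)/\ell})$ bits. Each level therefore takes $\widetilde O(H^2d^{1+1/\ell})$ bits. Decoding nests at most $\ell$ cheap computations. Since $\ell\le\iota$, the memory bound follows.

**Step 5: time and regret.** By Steps 3 and 4, the library has $\mathrm{poly}$ entries and the outer loop runs $\mathrm{poly}$ times. Let $T_i$ bound the number of batches, plus the time outside batches, needed to decode an entry of level at most $i$. Then $T_1\le\mathrm{poly}$ and $T_{i+1}\le\mathrm{poly}^\ell(1+T_i)$. So the whole run has $\mathrm{poly}^{\ell^2}$ batches and spends $\mathrm{poly}^{\ell^2}$ time outside them. Playing an episode or processing a trajectory takes time $\widetilde O(dHA)$. This gives the time bound.

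Summing (4) over batches bounds $\sum_k\Delta(\pi_k)$. Each $\pi_k$ is chosen before $s_1^k$ is drawn. By Azuma's inequality,
$$R(K)\le\sum_k\Delta(\pi_k)+H\sqrt{2K\ln(1/\delta_0)}$$
except with probability $\delta_0$. The total failure probability is at most $(3K+2)\delta_0\le\delta$. ∎

### B.1 Repeatable whitening and regression

Fix a design $\mathcal D$ and a step $h$. Write $\phi=\phi_h$ and $\Lambda=I+\Sigma$, so that $\|\Sigma\|\le K\le q^\ell$.

**Lemma B.1 (Whitening).** *A hint of $\widetilde O(1)$ bits specifies a whitener of $\Lambda$ with $O(\iota)$-bit entries. Creating the hint is cheap, and so is recomputing any entry exactly.*

*Proof.* We construct whiteners $F_t$ of $\Lambda_t=I+q^{t-\ell}\Sigma$ for $t=0,\dots,\ell$. Since $I\preceq\Lambda_0\preceq2I$, we can take $F_0=I/2$.

Given $F_{t-1}$, let $G=F_{t-1}^\top\Lambda_tF_{t-1}$, so that $\frac14I\preceq G\preceq qI$. For columns $f,f'$ of $F_{t-1}$, the corresponding entry of $G$ is
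$$f^\top f'+q^{t-\ell}\,\mathcal D[(f^\top\phi)(f'^\top\phi)].$$
By (1), $|f'^\top\phi|\le1$ and $\mathcal D[(f^\top\phi)^2]\le q^{\ell-t+1}$. One pass therefore estimates this entry with variance at most $q^{2(t-\ell)}q^{\ell-t+1}/q\le1$.

Apply Lemma D.1 to the upper triangle of $G$. It gives a hint and a symmetric matrix $\hat G$ with $\|\hat G-G\|\le1/100$. Any entry of $\hat G$ can be recomputed exactly from two columns of $F_{t-1}$ and $\mathrm{poly}$ passes. We have $0.96\,G\preceq\hat G\preceq1.04\,G$.

Let $\hat G_j$ be the leading $j\times j$ block of $\hat G$. Let $Z$ have $j$th column $\hat G_j^{-1}e_j/\sqrt{(\hat G_j^{-1})_{jj}}$, padded with zeros. Then $Z^\top\hat GZ=I$. So $X=\frac34F_{t-1}Z$ satisfies $0.54I\preceq X^\top\Lambda_tX\preceq0.59I$. Let $F_t$ be $X$ computed by a fixed deterministic rule to $O(\iota)$ bits. Since $\|\Lambda_t\|\le K+1$, this precision suffices for $F_t$ to be a whitener.

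By Lemma D.2, an entry of $F_t$ needs $\mathrm{poly}$ entries of $F_{t-1}$, $\mathrm{poly}$ passes and $\widetilde O(d)$ additional bits. The recursion has depth $\ell$, so it is cheap. ∎

**Lemma B.2 (Regression).** *Let $y=r_h+V(s_{h+1})$, where $0\le V\le L-1$, $L\le\mathrm{poly}$, and $V$ is a value function held in memory. Write $r_h+\mathbb P_hV=\phi^\top w$ with $w=\theta_h+\int V d\mu_h$. A hint of $\widetilde O(1)$ bits specifies a vector $\mathrm{Reg}_h(\mathcal D,y)$ with $O(\iota)$-bit entries such that*
$$\|\mathrm{Reg}_h(\mathcal D,y)-w\|_\Lambda\le2L\sqrt d .$$
*Creating the hint is cheap, and so is recomputing the vector exactly.*

*Proof.* We have $\|w\|\le L\sqrt d$. Let $w^\circ=\Lambda^{-1}\Sigma w$. Then $\|w^\circ\|\le L\sqrt d$ and $\|w^\circ-w\|_\Lambda=\|w\|_{\Lambda^{-1}}\le L\sqrt d$.

Take $F$ from Lemma B.1, and let $z^\circ=F^{-1}w^\circ$ and $G=F^\top\Lambda F$. For any $z$,
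$$G(z^\circ-z)=F^\top\big(\mathcal D[\phi\,(y-\phi^\top Fz)]-Fz\big).$$
Write $y-\phi^\top Fz=(y-\phi^\top w^\circ)+\phi^\top F(z^\circ-z)$. The first term has absolute value at most $2L\sqrt d$. A column $f$ of $F$ satisfies $|f^\top\phi|\le1$ and $\mathcal D[(f^\top\phi)^2]\le1$. So one pass estimates a coordinate of $G(z^\circ-z)$ with variance at most
$$8L^2d+2\|z^\circ-z\|^2 .$$

Fix $\xi=1/\mathrm{poly}$. With $\mathrm{poly}$ such passes we obtain the whole vector, truncated to $O(\iota)$ bits, within $\frac18\|z^\circ-z\|+\xi/16$. Add it to $z$. Since $\|I-G\|\le3/4$, the new error is at most $\frac78\|z^\circ-z\|+\xi/16$. We start from $z=0$, and $\|z^\circ\|\le2L\sqrt{d(K+1)}$. After $O(\iota)$ iterations the error is at most $\xi$.

Lemma D.1 now gives a hint and an exactly repeatable $\hat z$ with $\|\hat z-z^\circ\|\le1$. Set $\mathrm{Reg}_h(\mathcal D,y)=F\hat z$. By (1), it is within $1$ of $w^\circ$ in $\Lambda$-norm. ∎

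### B.2 Patching and anti-concentration

Call a random vector $u$ a *probe* for $\Lambda$ if $\|u\|_\Lambda\le18d$ always, and
$$\mathbb P\big(|x^\top u|\ge\tfrac18\|x\|_{\Lambda^{-1}}\big)\ge\tfrac1{12}\quad\text{for every }x .$$
For a sign vector $g$, we have $\mathbb E(a^\top g)^2=\|a\|^2$ and $\mathbb E(a^\top g)^4\le3\|a\|^4$. The Paley–Zygmund inequality gives
$$\mathbb P\big((a^\top g)^2\ge\|a\|^2/2\big)\ge1/12.\tag{6}$$
By (1) and (6), $Fg$ is a probe for $\Lambda$.

**Lemma B.3 (Patching).** *Let $I\preceq\Lambda\preceq\Lambda'\preceq(K+1)I$ have whiteners $F,F'$ from Lemma B.1. There are a set $J$ and a map $\mathrm{patch}$ satisfying (2), with the following properties.*

1. *If $J$ is empty, then $\Lambda'\preceq64d\,\Lambda$.*
2. *For a fresh sign vector $(g,g')$, $\mathrm{patch}(Fg,F'g')$ is a probe for $\Lambda'$.*
3. *Finding $J$ is cheap. For inputs with $O(\iota)$-bit entries, patching is cheap and its coefficients have $O(\iota)$ bits.*

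*Proof.* Use the Euclidean norm $|v|=\|F'^{-1}v\|$. By (1), $\|v\|_{\Lambda'}\le|v|\le2\|v\|_{\Lambda'}$.

Start with $J=\emptyset$. Compute, within $1/2$, the $|\cdot|$-distance of each column of $F$ from the span of the columns $F_J$. If some computed distance exceeds $7/2$, add that index to $J$ and repeat. Each added column has distance greater than $3$. At the end, all columns have distance at most $4$.

A Gram determinant is the product of the successive squared distances. Hence $\det(F_J^\top\Lambda'F_J)\ge(9/4)^{|J|}$, while $\det(F_J^\top\Lambda F_J)\le1$. The ratio of these two determinants is the determinant of the compression of $N=\Lambda^{-1/2}\Lambda'\Lambda^{-1/2}$ to a subspace. Since $N\succeq I$, eigenvalue interlacing bounds it by $\det N$. This proves the first part of (2).

Let $P$ be the $|\cdot|$-orthogonal projection onto the span of $F_J$. Expanding $v$ in the columns of $F$ gives
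$$\|(I-P)v\|_{\Lambda'}\le4\|F^{-1}v\|_1\le8\sqrt d\,\|v\|_\Lambda.\tag{7}$$
With $P=0$, this is property 1. Write $P(x'-x)=Fz$ with $z$ supported on $J$, and truncate $z$ so that
$$\mathrm{patch}(x,x')=x+P(x'-x)+e,\qquad\|e\|_{\Lambda'}\le1/8 .$$
Then $\mathrm{patch}(x,x')-x'=(I-P)(x-x')+e$, and (7) gives the second part of (2).

For property 2, let $u=(I-P)Fg+PF'g'+e$. By (1) and (2), $\|u\|_{\Lambda'}\le\sqrt d+16d+1\le18d$. For fixed $x$, we have $x^\top(u-e)=a^\top(g,g')$, where
$$\|a\|^2=\|F^\top(I-P)^\top x\|^2+\|F'^\top P^\top x\|^2\ge\tfrac18\|x\|^2_{\Lambda'^{-1}} .$$
The inequality uses $FF^\top\succeq\frac14\Lambda'^{-1}$, $F'F'^\top\succeq\frac14\Lambda'^{-1}$ and $x=(I-P)^\top x+P^\top x$. By (6), $|x^\top(u-e)|\ge\frac14\|x\|_{\Lambda'^{-1}}$ with probability at least $1/12$. Also $|x^\top e|\le\frac18\|x\|_{\Lambda'^{-1}}$. So $u$ is a probe.

Finally, let $X=F'^{-1}F$. The coefficients are $z_J=(X_J^\top X_J)^{-1}X_J^\top F'^{-1}(x'-x)$, and the distances follow from the same formula. The singular values of $F'$ lie in $[1/(2\sqrt{K+1}),1]$, and those of $X_J$ lie in $[1/2,2\sqrt{K+1}]$. So $O(\iota)$-bit precision suffices throughout. The formula nests a constant number of products and inverses. Evaluating it entry by entry with Lemmas B.1 and D.2 is cheap. ∎

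Fewer than $d$ probes cannot dominate a norm in every direction, so we do not use the pointwise optimism lemma of [1]. The following statement suffices.

**Lemma B.4 (Few bad states).** *For each $h$, let $u_{h,1},\dots,u_{h,M}$ be independent probes for a fixed matrix $\Lambda_h$. Call $s$ bad at step $h$ if*
$$8\max_m|\phi(s,a)^\top u_{h,m}|<\|\phi(s,a)\|_{\Lambda_h^{-1}}\quad\text{for some }a .$$
*With probability at least $1-\delta_0$, every policy $\pi$ satisfies $\sum_h\mathbb P^\pi(s_h\text{ is bad})\le1/K$.*

*Proof.* A fixed state is bad with probability at most $Ae^{-M/12}$. With $\nu_h$ from Lemma A.2, the expectation of $\sum_h\nu_h(\text{bad states})$ is at most $2dHAe^{-M/12}\le\delta_0/K$. Apply Markov's inequality. The conclusion includes policies that depend on the probes. ∎

### B.3 Optimism and compression

**Lemma B.5 (Optimism).** *The policy returned by Plan satisfies $\Delta(\pi)\le2B(\pi)$.*

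*Proof.* Let $e_h=Q_h-r_h-\mathbb P_hV_{h+1}$, so that $|e_h|\le H$. Lemma B.2 with $L=H$ bounds the regression error by $\beta\|\phi\|_{\Lambda_h^{-1}}$. At a state that is not bad, this is at most $\beta W_h$. The clipping interval contains $r_h+\mathbb P_hV_{h+1}$. So at such a state,
$$0\le e_h\le\min\{H,2\beta W_h\}\le2b_h .$$
Lemma A.1 with $\pi'=\pi^*$ and Lemma B.4 give $\Delta(\pi)\le2\,\mathbb E^\pi\sum_hb_h+2H/K=2B(\pi)$. ∎

**Lemma B.6 (Compression).** *Let $\mathcal D\subseteq\mathcal L$, $\mathcal D'=\mathcal D+(\pi,n)$ and $0\le c\le\ell+1$. The output $\tilde\pi$ of $\mathrm{Compress}(\mathcal D,\mathcal D',c)$ satisfies*
$$cB(\tilde\pi)-\Delta(\tilde\pi)\ge cB(\pi)-\Delta(\pi)-\kappa/\sqrt n .$$

*Proof.* Fix $h$. Let $\Lambda,\Lambda'$ be the matrices of $\mathcal D,\mathcal D'$, and let $w=\theta_h+\int V_{h+1}d\mu_h$. By Lemma B.2 with $L=Y$, the two regression vectors are within $2Y\sqrt d$ of $w$, in $\Lambda$-norm and $\Lambda'$-norm respectively. They are therefore within $4Y\sqrt d$ of each other in $\Lambda$-norm. By (2),
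$$\|\tilde w_h-w\|_{\Lambda'}\le2Y\sqrt d+32Yd+1\le35Yd .$$
Since $\mathcal D\subseteq\mathcal L$, we have $\|v_{h,m}\|_\Lambda\le\|v_{h,m}\|_{\Lambda_h(\mathcal L)}\le\sqrt d$. By (2), $\|\tilde v_{h,m}-v_{h,m}\|_{\Lambda'}\le9d$. Hence $|\tilde b_h-b_h|\le144Hd^2\|\phi\|_{\Lambda'^{-1}}$. As $cH\le Y$, every state and action satisfies
$$\big|\phi^\top\tilde w_h+c\,\tilde b_h-(r_h+c\,b_h+\mathbb P_hV_{h+1})\big|\le\gamma\|\phi\|_{\Lambda'^{-1}} .$$

Let $f_h=r_h+c\,b_h\in[0,Y/H]$ and $e_h=Q_h-f_h-\mathbb P_hV_{h+1}$. The clipping interval contains $f_h+\mathbb P_hV_{h+1}$, so $|e_h|\le Y$. The $u_{h,m}$ are probes for $\Lambda'$. At a state that is not bad for them, $U_h\ge\|\phi\|_{\Lambda'^{-1}}$, and so $-2\gamma U_h\le e_h\le0$. At every state, $U_h\le144d\,\|\phi\|_{\Lambda'^{-1}}$.

Lemma A.1, Lemma B.4 and (5) now give
$$\mathbb E^\pi\sum_hf_h-\mathbb E^{\tilde\pi}\sum_hf_h\le288\gamma dH\sqrt{d/n}+2Y/K\le\kappa/\sqrt n .$$
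Finally, $\mathbb E^{\pi'}\sum_hf_h$ differs from $cB(\pi')-\Delta(\pi')$ by a constant independent of $\pi'$. ∎

## C Proof of the Lower Bound

*Proof of Theorem 2.* Take $d/2$ states, two actions and one-hot features. At every step, let the state be uniform and independent of the past. Let $r_h(s,a)=\mathbf 1\{a=x_{h,s}\}$, where the $N=dH/2$ bits $x_{h,s}$ are independent and uniform. This MDP satisfies Definition 1.

Let $\sigma$ be the memory at the start of episode $k$. Until that episode ends, the learner sees only states and fresh random bits, which are independent of $(x,\sigma)$. Let $\varepsilon$ be its probability of a wrong action, averaged over $h$ and $s$. Independence of the bits, Fano's inequality and concavity of the binary entropy $h_2$ give
$$N(1-h_2(\varepsilon))\le\sum_{h,s}I(x_{h,s};\sigma)\le I(x;\sigma)\le dH/12=N/6 .$$
Since $1-h_2(1/4)>1/6$, we have $\varepsilon>1/4$. Each episode therefore has expected regret at least $H/4$. Sum over episodes and fix the worst $x$. ∎

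## D Auxiliary Lemmas

**Lemma D.1 (Repeatable rounding).** *Suppose each coordinate of $x\in\mathbb R^N$ can be estimated on demand within $\xi$, a power of two. Using at most $N(N+1)$ estimates, one can find a hint $o\in\{0,\dots,N\}$ that specifies a vector $\hat x$ with $\|\hat x-x\|_\infty\le8(N+1)\xi$. Afterwards, the hint and any estimate of $x_j$ determine $\hat x_j$ exactly.*

*Proof.* Let $\Gamma_o=8\xi(o+(N+1)\mathbb Z)$. Test each $o$ in turn, and accept it if estimates of all coordinates lie more than $2\xi$ from $\Gamma_o$. The grids partition $8\xi\mathbb Z$, so each $x_j$ is within $3\xi$ of at most one grid. There are $N+1$ grids, so one is accepted.

For an accepted grid, every $x_j$ is more than $\xi$ from it. Let $\hat x_j$ be $x_j$ rounded down to this grid. Any estimate within $\xi$ rounds down to the same point. ∎

**Lemma D.2 (Inversion in linear space).** *Given on-demand access to an invertible matrix of order at most $d$ with $t$-bit fixed-point entries, any entry of its inverse can be computed deterministically within $2^{-t}$. This takes $(dt)^{O(1)}$ time and $O(d(t+\log 2d))$ bits.*

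*Proof.* After scaling and Cramer's rule, it suffices to compute the determinant of an integer matrix $X$. This determinant has $O(d(t+\log 2d))$ bits.

Modulo a prime larger than $d$, compute $\mathrm{tr}(X^j)$ for $j\le d$ by applying $X$ repeatedly to one basis vector at a time. This stores $O(d)$ residues. Newton's identities then give $\det X$ modulo the prime. Repeat for $O(d(t+\log 2d))$ primes of $O(\log 2dt)$ bits, combining the residues one at a time by the Chinese remainder theorem. ∎
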